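\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,boxruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Cuts versus Choices in Cake-Cutting Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cake-cutting protocol for $n$ agents is proportional if each agent can secure a $1/n$ share by their own valuation. Goldberg and Iaru represent protocols as \emph{branch choice} (BC) trees, in which agents either cut a prescribed piece or choose a branch, and show that all the cuts can be moved before all the choices.

We ask how many choices proportionality needs in this model, and how far cuts can replace them. Valuations are additive and shares may be disconnected. We prove that the least number of leaves of a proportional BC protocol is $2^{\Theta(n)}$. In fact, if the number of cuts is not restricted, $O(n)$ binary choices in total give exact proportionality. For proportional protocols in ``cuts before choices'' form, the least number of cuts is also $2^{\Theta(n)}$. In that form the two savings cannot be combined: the number of pieces times the number of leaves is at least $n^n$, and equality is attained when $n$ is a power of two. The smallest proportional tree in that form has $n^{n/2+o(n)}$ nodes, and converting a BC protocol to that form while preserving its value guarantees can require a superpolynomial increase in size.
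\end{abstract}

\section{Introduction}

In cake cutting, $n$ agents share a divisible resource whose parts they value differently. The most basic requirement is \emph{proportionality}: whatever the others do, each agent should be able to obtain at least $1/n$ of the total value, as they measure it. Many proportional protocols are known \cite{rw}, and their cost is usually measured by the number of queries that a referee puts to the agents.

Goldberg and Iaru \cite{gi} study a model without a referee. A \emph{branch choice} (BC) protocol is a tree with two kinds of action. At a cut node, a prescribed agent cuts a prescribed piece, and the tree does not branch. At a choose node, a prescribed agent selects a child. Each leaf lists who receives which piece. They prove that every BC protocol has an equivalent one in ``cuts before choices'' form, by a conversion that greatly enlarges the tree. They also write the Dubins--Spanier and Even--Paz protocols as trees in an extended version of the model, obtaining $2^{n(n-1)/2}$ and at least $n!$ branches respectively.

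Since cuts never cause branching, the model separates two resources, and we can ask how much of each is needed. \emph{How many choices must the agents make if cuts are free? If all cuts come first, how many cuts must they make if choices are free?} A natural guess for the first question is about $\log n!$ binary choices. Indeed, if every leaf gives each agent consecutive pieces, then $n!$ leaves are necessary, because agents who value disjoint intervals can force any left-to-right order.

We show that with disconnected shares this guess is wrong. There is an exactly proportional BC protocol in which every run has $O(n)$ binary choices, and no proportional protocol has a run with fewer than $n-1$ choices. So the least number of leaves is $2^{\Theta(n)}$ (Theorems~\ref{thm:exp} and~\ref{thm:choices}). The answer to the second question is $2^{\Theta(n)}$ cuts (Theorems~\ref{thm:exp} and~\ref{thm:cuts}). Each of the two protocols uses a very large, though finite, amount of the resource that is free.

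In ``cuts before choices'' form, a trade-off between the two resources is unavoidable. If such a protocol has $C$ pieces and $L$ leaves, and every agent can guarantee a positive value, then
\[ C\cdot L\ \ge\ n^n \]
(Theorem~\ref{thm:product}). When $n$ is a power of two, a proportional protocol attains this bound with $C=L=n^{n/2}$. For general $n$, the smallest proportional tree in this form has $n^{n/2+o(n)}$ nodes (Theorem~\ref{thm:size}). It also follows that no conversion to this form that preserves value guarantees can have polynomial overhead (Corollary~\ref{cor:blowup}).

Both exponential upper bounds come from one result about indivisible goods (Theorem~\ref{thm:words}). The goods are the leaves of a tree of depth $n$ and large constant degree, and agent $j$'s valuation splits evenly at level $j$. We show that the goods can then be divided proportionally up to an exponentially small error. To save cuts, we take the goods to be the pieces of cake. To save choices, we take them to be the \emph{outcomes of the choices}: on each thin slice of cake, the agents use their cuts to say in which outcomes they want to receive that slice.

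\subsection{Related Work}

BC protocols were proposed as a simpler alternative to the generalised cut and choose protocols of Br\^anzei, Caragiannis, Kurokawa and Procaccia \cite{bckp}. The sizes computed in \cite{gi} are those of particular protocols and conversions, and we know of no earlier lower bounds that apply to all proportional BC trees. Among classical protocols, Fink's lone chooser \cite{fink} can be written as a BC tree with $n!$ leaves.

In the Robertson--Webb query model, deterministic proportional division takes $\Theta(n\log n)$ queries. The upper bound is due to Even and Paz \cite{ep}. The lower bound is due to Woeginger and Sgall \cite{ws} for connected shares and to Edmonds and Pruhs \cite{edp} in general. Recently, Arndt, Im, Moseley and Pruhs \cite{aimp} showed that $O(n)$ cuts suffice if $O(n^2)$ evaluations are allowed, and a randomised protocol with $O(n)$ expected queries was given in \cite{linear}. These results do not give our bounds. The protocol of \cite{aimp} uses its evaluations to decide who cuts where, and a BC tree has no random moves. Br\^anzei and Nisan \cite{bn} count the bits needed for approximately fair division. There, describing a cut costs bits, whereas we count only the bits that make the tree branch.

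We use several known ideas. The case split between agents who agree and agents whose disagreement creates a surplus goes back to Woodall \cite{woodall} and to Brams and Taylor \cite{bt}. Capping item values before rounding is standard in max-min allocation \cite{bs}, and our rounding lemma is that of Budish, Che, Kojima and Milgrom \cite{bckm}. One counting step is the heavy-path argument of Sleator and Tarjan \cite{st}. The agents' strategy in Section~\ref{sec:choices} is an instance of Blackwell approachability \cite{blackwell}, implemented by multiplicative weights \cite{fs}. Section~\ref{sec:size} adapts the knockout tournament used for fair leader election (see \cite{ccws}).

\section{Background}

\subsection{Setting}

The cake is $[0,1]$ and the set of agents is $[n]=\{1,\dots,n\}$, where $n\ge2$. Agent $j$ has a valuation $V_j$ on finite unions of intervals. It is additive and non-negative, gives value $0$ to points, and satisfies $V_j([0,1])=1$. It is also divisible, so agent $j$ can cut any interval into parts whose values are in any desired proportions. Shares need not be connected. We write $\log$ for the logarithm to base $2$.

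\subsection{Branch Choice (BC) Protocols}

We use the basic model of \cite[Section 3.1]{gi}. Our lower bounds are not claimed for its extended or DAG variants. A \emph{BC protocol} is a finite rooted tree with the following nodes.
\begin{itemize}
\item A \emph{cut} node has one child. It names an agent and one of the current pieces, identified by its position from the left. The agent cuts that piece in two. Cutting at an endpoint is allowed and creates a piece consisting of one point.
\item A \emph{choose} node names an agent, who selects one of its children. We may assume that there are at least two children.
\item A \emph{leaf} assigns each of the current pieces to an agent.
\end{itemize}
All actions are public. The \emph{size} of a protocol is its number of nodes.

Agent $j$ can \emph{guarantee} $\alpha$ if, for every valuation $V_j$, they have a strategy that gives them value at least $\alpha$ however the others act. A protocol is \emph{proportional} if every agent can guarantee $1/n$, and \emph{positive} if every agent can guarantee some positive value. Two protocols are \emph{value-equivalent} if each agent can guarantee the same values in both.

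A protocol is in \emph{``cuts before choices'' form} if no cut node lies below a choose node. It then consists of a chain of $C-1$ cut nodes, producing $C$ \emph{final pieces}, followed by a tree of choose nodes with $L$ leaves. We write $f(x,y)$ for the agent who receives the final piece $x$ at the leaf $y$.

When we say that an agent \emph{splits} a piece into $m$ labelled parts, we mean a chain of $m-1$ cut nodes. The labels are attached to the parts in a fixed left-to-right order, and are inherited when a part is cut again. So the labels of a piece depend only on its position in the list of pieces, and a leaf may use them to allocate it.

\subsection{Game Trees and Lines}

A \emph{game tree} is a finite rooted tree in which every internal node has at least two children and is owned by an agent. Suppose that we fix one child of every internal node not owned by $j$. The set of leaves that remain reachable is called a \emph{$j$-line}. Thus, if $j$ owns the root, a $j$-line is a union of one $j$-line from each subtree. If another agent owns the root, it is a $j$-line of a single subtree.

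The choose nodes and leaves of a protocol form a game tree, its \emph{choice tree}. The cuts on the path to a leaf $y$ form another, the \emph{cut tree} of $y$. Its root is the whole cake, and a piece that is cut is owned by its cutter and has its two parts as children. In ``cuts before choices'' form, all leaves have the same cut tree.

\section{The Number of Cuts and Choices}

Section~\ref{sec:lower} contains the lower bounds. In Section~\ref{sec:size} we find the size of the smallest proportional protocol in ``cuts before choices'' form. Section~\ref{sec:words} proves the result on indivisible goods, and Section~\ref{sec:exact} shows how a protocol can absorb its small error. We combine these to save cuts in Section~\ref{sec:cuts}, and to save choices in Section~\ref{sec:choices}.

\subsection{Lower Bounds}\label{sec:lower}

\begin{lemma}\label{lem:lines}
Consider a positive BC protocol and an agent $j$.
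\begin{enumerate}
\item[(a)] If $j$ controls no choose node above the leaf $y$, then every $j$-line of the cut tree of $y$ contains a piece that $y$ gives to $j$.
\item[(b)] In ``cuts before choices'' form, for every $j$-line $X$ of the cut tree and every $j$-line $Y$ of the choice tree, there is $(x,y)\in X\times Y$ with $f(x,y)=j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (b), let the other agents always cut at an endpoint, so that the whole piece passes to the child fixed in the definition of $X$. Every final piece outside $X$ is then a single point. Let them also select the children fixed in the definition of $Y$, so that the run ends in $Y$. Agent $j$ can still obtain positive value, so the required pair exists. Part (a) is proved in the same way, with the other agents steering the run to $y$.
\end{proof}

\begin{theorem}\label{thm:exp}
In a positive BC protocol, at least $n-1$ different agents make a choice on every path from the root to a leaf, and there are at least $2^{n-1}$ leaves. If the protocol is in ``cuts before choices'' form, there are also at least $2^{n-1}$ final pieces.
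\end{theorem}

\begin{proof}
We first note a fact about game trees. If $i\ne j$, a set $A$ of leaves meets every $i$-line, and a set $A'$ meets every $j$-line, then $A\cap A'\ne\emptyset$. Indeed, the property of $A$ passes to at least one subtree of the root if $i$ owns the root, and to every subtree otherwise. The same holds for $A'$ and $j$. So both properties pass to a common subtree, and by repeating this we reach a leaf in $A\cap A'$.

Suppose that neither $i$ nor $j$ chooses above a leaf $y$. By Lemma~\ref{lem:lines}(a) and this fact, $y$ gives some piece to both of them, which is impossible. Hence every leaf of the choice tree has at least $n-1$ different choosers above it, and $L\ge2^{n-1}$.

In ``cuts before choices'' form, suppose that neither $i$ nor $j$ owns a node above the final piece $x$ in the cut tree. Then $\{x\}$ is both an $i$-line and a $j$-line. By Lemma~\ref{lem:lines}(b), the fact applies to the disjoint sets $\{y:f(x,y)=i\}$ and $\{y:f(x,y)=j\}$, a contradiction. So every leaf of the cut tree has depth at least $n-1$.
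\end{proof}

To bound cuts and choices together, we construct a single measure on a game tree that controls the lines of all the agents.

\begin{lemma}\label{lem:measure}
For every game tree with $L$ leaves, there are a probability measure $\rho$ on the leaves, positive numbers $c_1,\dots,c_n$ with $\prod_jc_j\le L$, and for each $j$ a random $j$-line $Y_j$, such that
\[ \Pr[y\in Y_j]\le c_j\,\rho(y)\qquad\text{for every leaf }y. \]
\end{lemma}

\begin{proof}
We use induction on the tree. For a single leaf, take every $c_j=1$. Otherwise, let $i$ own the root. Let its $t$-th subtree have $L_t$ leaves, with $\rho^t$, $c_j^t$ and $Y_j^t$ given by induction. Put
\[ c_i=\sum_tc_i^t,\qquad p_t=\frac{c_i^t}{c_i},\qquad \rho=\sum_tp_t\rho^t,\qquad \frac1{c_j}=\sum_t\frac{p_t}{c_j^t}\quad(j\ne i). \]
Let $Y_i=\bigcup_tY_i^t$. For $j\ne i$, let $Y_j$ be $Y_j^t$ with probability $c_jp_t/c_j^t$. In both cases, a leaf $y$ of the $t$-th subtree lies in $Y_j$ with probability at most $c_jp_t\rho^t(y)=c_j\rho(y)$.

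We have $c_i=\prod_t(c_i^t/p_t)^{p_t}$. For $j\neq i$ we have $c_j\le\prod_t(c_j^t)^{p_t}$, since a harmonic mean is at most the corresponding geometric mean. By the weighted AM--GM inequality,
\[ \prod_jc_j\le\prod_t(L_t/p_t)^{p_t}\le\sum_tL_t=L.\qedhere \]
\end{proof}

\begin{theorem}\label{thm:product}
A positive BC protocol in ``cuts before choices'' form, with $C$ final pieces and $L$ leaves, satisfies $CL\ge n^n$. In particular, its size is at least $2n^{n/2}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:measure} to the cut tree to get $\rho,c_j,X_j$, and to the choice tree to get $\rho',c_j',Y_j$. Take $X_j$ and $Y_j$ to be independent. By Lemma~\ref{lem:lines}(b), $X_j\times Y_j$ always meets $f^{-1}(j)$, so
\[ 1\le\sum_{(x,y)\in f^{-1}(j)}\Pr[x\in X_j]\Pr[y\in Y_j]\le c_jc_j'\cdot(\rho\times\rho')\bigl(f^{-1}(j)\bigr). \]
The sets $f^{-1}(j)$ are disjoint, so $\sum_j1/(c_jc_j')\le1$. By AM--GM, $n^n\le\prod_jc_jc_j'\le CL$. The protocol has $C-1$ cut nodes, at least one choose node and $L$ leaves, and $C+L\ge2\sqrt{CL}$.
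\end{proof}

For extended BC protocols, cuts can be moved before choices without changing the size \cite[Theorem 4]{gi}. The conversion for BC protocols \cite[Theorem 6]{gi} is far more expensive, and we can now see that it cannot be made polynomial.

\begin{corollary}\label{cor:blowup}
For every $n$ there is a BC protocol of size at most $s=4^n$ such that every value-equivalent BC protocol in ``cuts before choices'' form has size at least $n^{n/2}=s^{\Omega(\log\log s)}$.
\end{corollary}

\begin{proof}
We use a variant of the lone chooser. Agent $1$ initially holds the cake. For $j=2,\dots,n$, every piece is cut in two by its holder, and agent $j$ chooses to take either all the left parts or all the right parts. The holder of each piece is determined by the path in the tree, so this is a BC protocol. Its size is $\sum_{j=2}^n(4^{j-2}+2^{j-2})+2^{n-1}\le4^n$. By taking the better option and then always cutting in halves, each agent guarantees $2^{-(n-1)}$. So every value-equivalent protocol is positive, and Theorem~\ref{thm:product} applies.
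\end{proof}

\subsection{The Smallest Protocols in ``Cuts Before Choices'' Form}\label{sec:size}

The \emph{value} of a matrix is its value as a zero-sum game in which the row player maximises. A \emph{tournament} is a binary tree whose leaves are the agents, with a matrix at each internal node. If the node $v$ has $l_v$ agents in its left subtree and $r_v$ in its right subtree, its matrix must be an $m_v\times m_v$ matrix of zeros and ones with value $l_v/(l_v+r_v)$.

\begin{lemma}\label{lem:tournament}
Every tournament yields a proportional BC protocol in ``cuts before choices'' form with $C=\prod_vm_v^{l_v}$ and $L=\prod_vm_v^{r_v}$.
\end{lemma}

\begin{proof}
\textbf{Construction:} Order the internal nodes so that children precede parents. For each node $v$ in this order, each agent in its left subtree splits every current piece into $m_v$ parts, labelled by the rows of the matrix. After all these cuts, for each $v$ in the same order, each agent in its right subtree chooses a column.

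Each final piece is allocated by playing out the tournament. At $v$, the winner $a$ of the left subtree meets the winner $b$ of the right subtree. We take the row with which $a$ labelled this piece at $v$, and the column that $b$ chose at $v$. Agent $a$ wins if that entry is $1$, and $b$ wins otherwise. The winner at the root receives the piece.

\textbf{Proportionality:} Let agent $j$ always split value in the proportions of an optimal row strategy. After the cuts, draw a final piece $x$ with probability $V_j(x)$. Each label given to $x$ by $j$ then has the optimal distribution, conditionally on all earlier labels. Fix any deterministic strategy for the other agents' choices, and suppose for now that $j$ draws each column afresh from an optimal column strategy. The resulting leaf $y$ is independent of $x$.

Let $v$ be an ancestor of $j$, and condition on the labels and columns of all nodes before $v$. These determine who meets at $v$. If $j$ is the left contestant, their row still has the optimal distribution and is independent of the opponent's column. So $j$ wins with probability at least $l_v/(l_v+r_v)$. Similarly, as the right contestant, $j$ wins with probability at least $r_v/(l_v+r_v)$. These ratios telescope, so $\Pr[f(x,y)=j]\ge1/n$. This probability is the expected value of $j$'s share.

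Hence the others have no deterministic strategy for their choices that always keeps $j$ below $1/n$. The choices form a finite game of perfect information, so by backward induction $j$ has a deterministic strategy that secures $1/n$.
\end{proof}

\begin{theorem}\label{thm:size}
If $n$ is a power of two, there is a proportional BC protocol in ``cuts before choices'' form with $C=L=n^{n/2}$ and size less than $3n^{n/2}$. For general $n$, the least size of a proportional BC protocol in this form is between $2n^{n/2}$ and $n^{n/2}2^{O(n\log\log n)}$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:product}, and the size of a protocol in this form is less than $C+2L$. If $n$ is a power of two, use the complete binary tree with the $2\times2$ identity matrix at every internal node. Then $\sum_vl_v=\sum_vr_v=(n/2)\log n$, which gives the first claim.

For general $n$ we need small matrices with prescribed values. If two zero-one matrices have values $v_1,v_2>0$, their block-diagonal sum has the value $v$ given by $1/v=1/v_1+1/v_2$. (Either player selects block $i$ with probability $v/v_i$ and plays optimally there.) Say that a square zero-one matrix \emph{realises} $(a,b)$ if its value is $a/(a+b)$. The matrix $(1)$ realises $(a,0)$. Adding it as a block turns $(a,b)$ into $(a,a+b)$, for $a>0$. Transposing and exchanging zeros with ones turns $(a,b)$ into $(b,a)$. By running Euclid's algorithm backwards, we realise $(a,b)$ by a matrix of order $1+S(b/a)$, where $S$ denotes the sum of the partial quotients of the continued fraction. Yao and Knuth \cite{yk} proved that $\sum_{b=1}^lS(b/l)=O(l\log^2l)$ as $l\to\infty$.

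Given $n\ge4$, let $l$ be the power of two with $n/8<l\le n/4$. For $b\in[l]$, the block sum of matrices realising $(l,b)$ and $(l,n-2l-b)$ has value $l/n$. Write $n-2l-b=b'+tl$ with $b'\in[l]$ and $0\le t\le5$. The block sum has order at most $7+S(b/l)+S(b'/l)$. Since $b\mapsto b'$ is a permutation of $[l]$, some $b$ gives order $O(\log^2n)$.

Put this matrix at the root, put a complete binary tree on $l$ agents on the left, and recurse on the other $n-l$ agents on the right. When at most three agents remain, split them off one at a time using identity matrices. The numbers of agents below the nodes of the rightmost path decrease geometrically, so they sum to $O(n)$. These nodes therefore contribute a factor $2^{O(n\log\log n)}$ to $C$ and to $L$. The complete binary trees contribute at most $n^{n/2}$ to each.
\end{proof}

\subsection{Dividing the Leaves of a Tree}\label{sec:words}

For the rest of the paper, let
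\[ k=2^{18},\qquad K=k/2,\qquad \Omega=[k]^n,\qquad \theta=\frac1{100n},\qquad \delta=n2^{-n/100}. \]
We call the elements of $\Omega$ \emph{words}, and write $\langle u\rangle$ for the set of words with prefix $u$. A probability measure $\mu$ on $\Omega$ is \emph{$j$-even} if $\mu\langle uc\rangle=\mu\langle u\rangle/k$ for all $u\in[k]^{j-1}$ and $c\in[k]$. It is \emph{$j$-spread} if $\mu\langle uc\rangle\le\mu\langle u\rangle/K$ for all such $u$ and $c$. A vector $w$ is \emph{admissible} if $\sum_jw_j=1$ and $\frac1{2n}\le w_j\le\frac2n$ for all $j$.

Our aim is to give each agent $j$ a set of words of measure almost $w_j$, when agent $j$'s measure is $j$-even. Such a measure may be supported on only $k$ words, so simply rounding a fractional division loses too much. We will cap the value of each word at $\theta$ and show that a fractional division still exists. The words that are tiny for everyone will then be used to repay the rounding errors.

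A \emph{fractional assignment} of a finite set of goods is an array $x_{jy}\ge0$ with $\sum_jx_{jy}=1$ for every good $y$. The next lemma is known \cite{bckm}, and we recall its short proof.

\begin{lemma}\label{lem:round}
Let $x$ be a fractional assignment, and let $0\le a_j(y)\le b$ for all $j,y$. There is a random partition $(A_1,\dots,A_n)$ of the goods such that each error
$e_j=\sum_{y\in A_j}a_j(y)-\sum_yx_{jy}a_j(y)$
has mean zero and always satisfies $|e_j|\le b$.
\end{lemma}

\begin{proof}
For each $j$, sort the goods by decreasing $a_j$. Consider the fractional assignments in which, for each $j$, the total amount that $j$ receives from each initial segment of this order lies between the floor and the ceiling of its amount under $x$. The constraints come from two laminar families of sets of variables, so they are totally unimodular. Hence $x$ is an average of integral assignments that satisfy them. In each of these, every initial amount differs from that under $x$ by at most $1$, and summation by parts gives $|e_j|\le b$.
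\end{proof}

The following lemma limits how far the agents can concentrate on the same few words.

\begin{lemma}\label{lem:escape}
Let $\nu_j$ be $j$-spread for each $j$, and let $\emptyset\ne H\subseteq\Omega$. There are disjoint sets $F_1,\dots,F_n\subseteq\Omega\setminus H$ and numbers $b_j\ge0$ with $\sum_jb_j=|H|-1$ such that
\[ (K-1)\,\nu_j(H)\le b_j+\nu_j(F_j)\qquad\text{for all }j. \]
\end{lemma}

\begin{proof}
Call a prefix \emph{live} if some word of $H$ begins with it. Let $F_j$ consist of the words whose longest live prefix has length $j-1$. Consider a live prefix $u$ of length $j-1$ with $d_u\ge1$ live extensions $uc$, and let $a_u$ be the total $\nu_j$-measure of the corresponding sets $\langle uc\rangle$. Then
\[ Ka_u\le d_u\,\nu_j\langle u\rangle\le(d_u-1)+\nu_j\langle u\rangle=(d_u-1)+a_u+\nu_j(F_j\cap\langle u\rangle). \]
Summing over $u$ proves the inequality with $b_j=\sum_u(d_u-1)$, since $\nu_j(H)\le\sum_ua_u$. Here $b_j$ is the number of live prefixes of length $j$ minus the number of length $j-1$, so $\sum_jb_j=|H|-1$.
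\end{proof}

\begin{lemma}\label{lem:frac}
Let $\nu_j$ be $j$-spread for each $j$, and let $w$ be admissible. Let $B\subseteq\Omega$ satisfy $|B|\le2^{n/100}$, and let $I$ be a set of agents with $\nu_j(B)\ge0.9$ for all $j\in I$. Put $d_j=w_j+\theta$ for $j\in I$, and $d_j=w_j$ otherwise. Then there is a fractional assignment $x$ of $\Omega$ with
\[ \sum_yx_{jy}\min(\nu_j(y),\theta)\ge d_j\qquad\text{for all }j. \]
\end{lemma}

\begin{proof}
For a non-zero vector $\lambda\ge0$, define a measure $q$ on $\Omega$ by
\[ q(y)=\max_j\lambda_j\min(\nu_j(y),\theta). \]
By linear programming duality, it suffices to show that $\sum_jd_j\lambda_j\le q(\Omega)$ for every such $\lambda$. Scale $\lambda$ so that $q(\Omega)=1$. Note that $d_j\le1.02w_j$ and $d_j\le2.01/n$.

\textbf{The effect of the cap:} For $s\ge1/2$, let
\[ J_s=\{j:\lambda_j>s\},\qquad H_s=\{y:\nu_j(y)>\theta\text{ for some }j\in J_s\}. \]
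By the definition of $q$,
\begin{equation}\label{eq:q}
q(y)>s\theta\quad(y\in H_s),\qquad\qquad q(y)\ge\lambda_j\nu_j(y)\quad(j\in J_s,\ y\notin H_s).
\end{equation}
If $H_s\ne\emptyset$, apply Lemma~\ref{lem:escape} to it. By \eqref{eq:q}, $\sum_{j\in J_s}\nu_j(F_j)\le1/s\le2$. Since $|H_s|+1\le2|H_s|$, we obtain
\begin{equation}\label{eq:H}
\sum_{j\in J_s}\nu_j(H_s)\le\frac{2|H_s|}{K-1}.
\end{equation}
This also holds if $H_s=\emptyset$. Write $H=H_{1/2}$ and $h=q(H)\le1$, and put
\[ r_j=\begin{cases}\lambda_j&\text{if }\lambda_j\le1/2,\\ \lambda_j\,\nu_j(\Omega\setminus H)&\text{if }1/2<\lambda_j\le2,\\ 0&\text{if }\lambda_j>2.\end{cases} \]
We bound the sum of the non-negative numbers $\lambda_j-r_j$. By \eqref{eq:q}, $|H|\le2h/\theta$. So by \eqref{eq:H}, the agents with $1/2<\lambda_j\le2$ contribute at most $8h/(\theta(K-1))$.

For $s\ge2$ and $j\in J_s$, \eqref{eq:q} gives $\nu_j(H_s)\ge1/2$. So $|J_s|\le4|H_s|/(K-1)$ by \eqref{eq:H}. The agents with $\lambda_j>2$ therefore contribute
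\[ 2|J_2|+\int_2^\infty|J_s|\,ds\le\frac4{K-1}\Bigl(2|H_2|+\int_2^\infty|H_s|\,ds\Bigr)\le\frac{4h}{\theta(K-1)}. \]
The last step holds because, by \eqref{eq:q}, each $y\in H_2\subseteq H$ adds at most $q(y)/\theta$ to the bracket. Altogether,
\[ \sum_jd_j(\lambda_j-r_j)\le\frac{2.01}n\cdot\frac{12h}{\theta(K-1)}=\frac{2412\,h}{K-1}\le\frac h{50}. \]
It remains to show that $\sum_jd_jr_j\le1-h/50$.

Call $j$ \emph{tight} if $r_j>0.9$. If $j$ is not tight, then $d_jr_j\le0.92w_j$. If $j$ is tight, then $1/2<\lambda_j\le2$, and $r_j\le1-h$ by \eqref{eq:q}. Also by \eqref{eq:q}, for every tight $j$ and every $E\subseteq\Omega$,
\begin{equation}\label{eq:tight}
q(E)\ge\lambda_j\nu_j(E\setminus H)>0.9-2\nu_j(\Omega\setminus E).
\end{equation}

\textbf{If no agent of $I$ is tight:} Every agent satisfies $d_jr_j\le w_j\max(0.92,1-h)\le w_j(1-h/50)$. Summing over $j$ finishes this case.

\textbf{If some agent of $I$ is tight:} Then $q(B)>0.7$ by \eqref{eq:tight}. For every prefix $u$ of length less than $n$, designate a letter $c(u)$ that maximises $|B\cap\langle uc\rangle|$. Let $E_j$ be the set of words $y$ with $y_j\ne c(y_1\dots y_{j-1})$.

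As we read a word of $B$, every non-designated letter at least halves the number of words of $B$ that begin with the prefix read so far. So a word of $B$ lies in at most $\log|B|\le n/100$ of the sets $E_j$, and $\sum_jq(E_j\cap B)\le n/100$.

On the other hand, $\nu_j(\Omega\setminus E_j)\le1/K$ because $\nu_j$ is $j$-spread. For tight $j$, \eqref{eq:tight} gives $q(E_j)>0.8$, and hence $q(E_j\cap B)>1/2$. So at most $n/50$ agents are tight, and their weights $w_j$ sum to at most $0.04$. A tight agent has $d_jr_j\le1.02w_j$, so
\[ \sum_jd_jr_j\le0.92+0.1\cdot0.04<0.98\le1-h/50.\qedhere \]
\end{proof}

\begin{theorem}\label{thm:words}
Let $\mu_j$ be a $j$-even probability measure on $\Omega$ for each $j\in[n]$, and let $w$ be admissible. There is a partition $(A_1,\dots,A_n)$ of $\Omega$ with $\mu_j(A_j)\ge w_j-\delta$ for all $j$.
\end{theorem}

\begin{proof}
Let $D=\{y:\mu_j(y)\le\delta\text{ for all }j\}$ and $B=\Omega\setminus D$. Then $|B|\le n/\delta=2^{n/100}$. Let $I=\{j:\mu_j(D)<0.1\}$.

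We keep half of every word of $D$ in reserve. Put $m_j=1-\mu_j(D)/2\in[1/2,1]$, and define probability measures by
\[ \nu_j(y)=\frac{\mu_j(y)}{m_j}\quad(y\in B),\qquad\qquad\nu_j(y)=\frac{\mu_j(y)}{2m_j}\quad(y\in D). \]
The two scaling factors differ by a factor of $2$, so $\nu_j$ is $j$-spread. Also $\nu_j(B)\ge\mu_j(B)>0.9$ for $j\in I$. Take $d_j$ and $x$ from Lemma~\ref{lem:frac}.

Apply Lemma~\ref{lem:round} to the restriction of $x$ to $B$, with $a_j=\min(\nu_j,\theta)$. This gives a random partition $(B_1,\dots,B_n)$ of $B$, with errors $|e_j|\le\theta$ of mean zero. Put $z_j=m_je_j/\mu_j(D)$ for $j\notin I$, and $z_j=0$ for $j\in I$. Then $|z_j|\le10\theta\le w_j/2$. Since $\sum_jz_j$ has mean zero, we can fix an outcome with $\sum_jz_j\ge0$.

For $y\in D$, let $x'_{jy}=x_{jy}/2+w_j/2-z_j$. These numbers are non-negative, $\sum_jx'_{jy}\le1$, and
\begin{align*}
\mu_j(B_j)+\sum_{y\in D}x'_{jy}\mu_j(y)
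&=m_j\Bigl(\nu_j(B_j)+\sum_{y\in D}x_{jy}\nu_j(y)\Bigr)+\Bigl(\frac{w_j}2-z_j\Bigr)\mu_j(D)\\
&\ge m_j(d_j+e_j)+(1-m_j)w_j-z_j\mu_j(D)\ \ge\ w_j.
\end{align*}
The last step uses $z_j\mu_j(D)=m_je_j$ if $j\notin I$, and $d_j+e_j\ge w_j$ if $j\in I$. Finally, increase $x'$ to a fractional assignment of $D$, and round it by Lemma~\ref{lem:round} with $a_j=\mu_j$. Each agent loses at most $\delta$.
\end{proof}

\subsection{Obtaining Exact Proportionality}\label{sec:exact}

Our two remaining protocols share the outline in Algorithm~\ref{alg:outline}. Agent $1$ proposes a division into equal pieces. If everyone nearly agrees that they are equal, small adjustments give exact proportionality with one further choice. Otherwise, the disagreement creates a surplus that pays for the error in Theorem~\ref{thm:words}. Let
\[ N=n(n-1),\qquad\eta=\frac1{3N^2},\qquad\gamma=\frac\eta{4n^3}. \]
For each $i\in\{2,\dots,n\}$, fix a bijection $\pi_i:\mathbb Z_n\to[n]$ with $\pi_i(0)=i$ and $\pi_i(1)=1$.

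\begin{algorithm}[ht]
\caption{The common outline. Lines \ref{ln:cuts} and \ref{ln:choices} are specified in Sections \ref{sec:cuts} and \ref{sec:choices}.}\label{alg:outline}
CUT: Agent $1$ splits the cake into $N$ \emph{initial pieces} $P_{i,a}$, for $2\le i\le n$ and $a\in\mathbb Z_n$.

CUT: For all $i$ and $a$, agent $i$ cuts $P_{i,a}$ in two. Call the left part $Q_{i,a}$.\label{ln:adjust}

CUT: A fixed sequence of further cuts is made.\label{ln:cuts}

CHOOSE: Agents $2,\dots,n$ in turn accept or object, until someone objects.

\eIf{all of them accept}{
CHOOSE: Agent $1$ chooses $c\in\mathbb Z_n$. Each $P_{i,a}$ goes to agent $\pi_i(c-a)$, except that $Q_{i,a}$ goes to agent $1$ if $c=a$, and to agent $i$ if $c=a+1$.
}{
CHOOSE: The objector $o$ names an initial piece $P$.

CHOOSE: Each agent other than $1$ and $o$ says ``high'' or ``low''. Let $U$ consist of $o$ and those who said ``high''.

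CHOOSE: Further choices are made, and the cake is allocated.\label{ln:choices}
}
\end{algorithm}

We call the triple $\kappa=(o,P,U)$ a \emph{claim}. There are $(n-1)N2^{n-2}$ possible claims, and each has $o\in U$ and $1\notin U$. For a given claim, put
\[ \sigma_j=\begin{cases}\dfrac1{4n|U|}&\text{if }j\in U,\\[2ex]-\dfrac1{4n(n-|U|)}&\text{if }j\notin U,\end{cases}\qquad\qquad\phi_j=\begin{cases}-(n-1)\gamma&\text{if }j=o,\\ \gamma&\text{if }j\ne o.\end{cases} \]
The \emph{entitlements} under $\kappa$, inside and outside $P$ respectively, are
\[ w_j^{\rm in}=\frac1n+\phi_j+\Bigl(1-\frac1N\Bigr)\sigma_j,\qquad\qquad w_j^{\rm out}=\frac1n+\phi_j-\frac{\sigma_j}N. \]
Both vectors are admissible, since $\sum_j\sigma_j=\sum_j\phi_j=0$ and $|\sigma_j|,|\phi_j|\le\frac1{4n}$. Agent $j$ values their entitlements at
\begin{equation}\label{eq:W}
W_j(\kappa)=w_j^{\rm in}V_j(P)+w_j^{\rm out}\bigl(1-V_j(P)\bigr)=\frac1n+\phi_j+\sigma_j\Bigl(V_j(P)-\frac1N\Bigr).
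\end{equation}

\begin{lemma}\label{lem:exact}
Suppose that, after any play of the first two lines of Algorithm~\ref{alg:outline}, each agent $j$ can play line~\ref{ln:cuts} so that, for every claim $\kappa$, they can secure $W_j(\kappa)-\gamma$ in line~\ref{ln:choices}, whatever the others do. Then the protocol is proportional.
\end{lemma}

\begin{proof}
Agent $1$'s strategy is to make the initial pieces equal in value. An agent $j\ge2$ accepts if they value every initial piece at most $1/N+\eta$. Otherwise they object when asked, and name a piece worth more than this. They say ``high'' exactly when $V_j(P)>1/N$. We consider one agent $j$ who follows this strategy, and make no assumption about the others.

\textbf{If someone objects:} For $j\ne o$, the last term of \eqref{eq:W} is non-negative. For $j=o$, it is at least $\eta/(4n^2)=n\gamma$. In both cases $W_j(\kappa)\ge1/n+\gamma$, so $j$ can secure $1/n$.

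\textbf{If everyone accepts:} Each piece goes to agent $1$ for exactly one value of $c$. So agent $1$'s best option is worth at least $1/n$.

Now let $j\ge2$. They know before line~\ref{ln:adjust} whether they will accept, and we describe how they cut if so. The differences $V_j(P_{i,a})-1/N$ sum to zero and are each at most $\eta$. Hence their absolute values sum to at most $2N\eta$, and every initial piece is worth at least $1/N-N\eta=2N\eta$.

Let $u_c$ be the total value to $j$ of the $n-1$ pieces $P_{i,a}$ with $\pi_i(c-a)=j$. Every initial piece is counted for exactly one $c$, so $\sum_cu_c=1$ and $\sum_c|u_c-1/n|\le2N\eta$. The equations
\[ t_c-t_{c-1}=u_c-1/n\qquad(c\in\mathbb Z_n) \]
therefore have a solution with $\min_ct_c=0$ and $\max_ct_c\le2N\eta$. Agent $j$ cuts so that $V_j(Q_{j,c})=t_c$ for all $c$, which is possible by the lower bound on the initial pieces. For $i\ne j$, the parts $Q_{i,a}$ are exchanged only between agents $1$ and $i$. So under every option $c$, agent $j$ receives exactly $u_c-t_c+t_{c-1}=1/n$.
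\end{proof}

We fix some common data for the two protocols. Let $\varepsilon=\gamma/3\ge1/(36n^7)$, and assume that $n\ge12000$, so that $\delta\le\varepsilon$. The finitely many smaller values of $n$ are covered by Theorem~\ref{thm:size}.

By compactness, there is a finite set $\mathcal M_j$ of $j$-even measures with the following property: for every $j$-even $\mu$, some $\mu'\in\mathcal M_j$ satisfies $|\mu(A)-\mu'(A)|\le\varepsilon$ for all $A\subseteq\Omega$. We say that $\mu'$ \emph{approximates} $\mu$. For every tuple in $\mathcal M_1\times\dots\times\mathcal M_n$ and every entitlement vector of every claim, fix a partition as in Theorem~\ref{thm:words}, and call it the \emph{standard partition}.

\subsection{Proportional Protocols with Few Cuts}\label{sec:cuts}

\begin{theorem}\label{thm:cuts}
For all sufficiently large $n$, there is a proportional BC protocol in ``cuts before choices'' form with fewer than $2n^22^{18n}$ cuts. Hence the least number of cuts of a proportional BC protocol in this form is $2^{\Theta(n)}$.
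\end{theorem}

\begin{proof}
\textbf{Construction:} In line~\ref{ln:cuts}, for $j=1,\dots,n$, agent $j$ splits every current piece into $k$ parts labelled by $[k]$. Each of the $2N$ pieces $R$ that existed before this line is thus divided into parts $R_y$, one for each $y\in\Omega$. There are $2Nk^n$ final pieces.

In line~\ref{ln:choices}, each agent $j$ chooses an element of $\mathcal M_j$ for each $R$. Take the standard partition for these measures and the entitlement vector $w^R$ that applies to $R$. The part $R_y$ goes to the agent $j$ with $y\in A_j$.

\textbf{Proportionality:} Let agent $j$ split every piece into parts of equal value. If $V_j(R)>0$, then $y\mapsto V_j(R_y)/V_j(R)$ is $j$-even, however the others cut. By choosing a measure that approximates it, $j$ obtains at least $(w_j^R-\delta-\varepsilon)V_j(R)$ from $R$. The total is at least $W_j(\kappa)-2\varepsilon$, so Lemma~\ref{lem:exact} applies. The matching lower bound is Theorem~\ref{thm:exp}.
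\end{proof}

\subsection{Proportional Protocols with Few Choices}\label{sec:choices}

We now exchange the roles of cuts and choices. A word will record one choice by each agent, and the agents will state their measures by cutting. An agent can give a label to an entire piece by making all the differently labelled parts empty, and this does not branch the tree. The protocol cannot check that they have done so, and we will not need it to.

\begin{theorem}\label{thm:choices}
For all sufficiently large $n$, there is a proportional BC protocol with at most $n^32^{19n}$ leaves, in which all choose nodes are binary and every run passes at most $20n+2\log n$ of them. It can be taken in ``cuts before choices'' form. Hence the least number of leaves of a proportional BC protocol is $2^{\Theta(n)}$.
\end{theorem}

\begin{proof}
\textbf{Construction:} In line~\ref{ln:choices}, agents $1,\dots,n$ in turn choose letters $y_1,\dots,y_n\in[k]$. The $j$-lines of this game tree are the sets
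\[ \ell=\{(u,c,z_c):c\in[k]\},\qquad u\in[k]^{j-1},\quad z_1,\dots,z_k\in[k]^{n-j}. \]
Let $\mathcal L_j$ be the set of these lines. Fix an integer $M$ with $(1+\ln|\mathcal L_j|)/\sqrt M\le\varepsilon$ for all $j$. Line~\ref{ln:cuts} consists of two stages.
\begin{enumerate}
\item Each agent in turn splits every current piece into $M$ parts. Call the resulting pieces $S_1,\dots,S_T$ \emph{slices}.
\item For each possible claim $\kappa$ in turn, and for $t=1,\dots,T$, we hold a round $(\kappa,t)$. In this round, each agent $j$ in turn splits every current piece inside $S_t$ into parts labelled by the elements of $\mathcal M_j$.
\end{enumerate}
Suppose that the claim $\kappa$ is made and the word $y$ is chosen. A final piece inside $S_t$ carries a tuple of labels in $\mathcal M_1\times\dots\times\mathcal M_n$ from round $(\kappa,t)$. Take the standard partition for this tuple and the entitlement vector $w^t$ that applies to $S_t$ under $\kappa$. The piece goes to the agent $j$ with $y\in A_j$.

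\textbf{How to cut:} Fix an agent $j$. In the first stage they split into parts of equal value, so $v_t=V_j(S_t)\le1/M$ for all $t$. In the second stage they treat each claim separately, so fix $\kappa$.

Let $G_t(y)$ be the value that $j$ receives from $S_t$ if $\kappa$ is made and $y$ is chosen. This function is known to $j$ at the end of round $(\kappa,t)$, since later cuts preserve the labels of that round. For $\ell\in\mathcal L_j$, put
\[ g_t(\ell)=\frac1k\sum_{y\in\ell}G_t(y)\in[0,v_t]. \]
Before round $(\kappa,t)$, agent $j$ forms a distribution that favours the lines on which they have done badly so far:
\[ \tau_t(\ell)=\frac1{Z_t}\exp\Bigl(-\beta\sum_{t'<t}g_{t'}(\ell)\Bigr),\qquad\beta=\sqrt M, \]
where $Z_t$ is the normalising sum. Let $\mu^t$ be the distribution of a uniformly random word of a line drawn from $\tau_t$. The uniform measure on a $j$-line is $j$-even, so $\mu^t$ is $j$-even. Agent $j$ picks a label in $\mathcal M_j$ that approximates $\mu^t$. By cutting at endpoints, they put the whole of each piece inside $S_t$ into the part with that label.

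Whatever the others do, every final piece of positive length in $S_t$ carries this label, together with some label in $\mathcal M_i$ for each $i\ne j$. The standard partition of such a piece therefore satisfies $\mu^t(A_j)\ge w_j^t-\delta-\varepsilon$. Summing over these pieces gives
\begin{equation}\label{eq:round}
\sum_\ell\tau_t(\ell)g_t(\ell)=\sum_y\mu^t(y)G_t(y)\ge(w_j^t-2\varepsilon)v_t.
\end{equation}

Since $e^{-a}\le1-a+a^2$ for $a\ge0$, \eqref{eq:round} implies
\[ \frac{Z_{t+1}}{Z_t}=\sum_\ell\tau_t(\ell)e^{-\beta g_t(\ell)}\le\exp\bigl(-\beta(w_j^t-2\varepsilon)v_t+\beta^2v_t^2\bigr). \]
We have $Z_1=|\mathcal L_j|$, and $Z_{T+1}\ge\exp(-\beta\sum_tg_t(\ell))$ for every $\ell$. Also $\sum_tv_t=1$, $\sum_tv_t^2\le1/M$ and $\sum_tw_j^tv_t=W_j(\kappa)$. Multiplying over $t$ and taking logarithms shows that, for every $\ell\in\mathcal L_j$,
\begin{equation}\label{eq:all}
\sum_tg_t(\ell)\ge W_j(\kappa)-2\varepsilon-\frac{1+\ln|\mathcal L_j|}{\sqrt M}\ge W_j(\kappa)-\gamma.
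\end{equation}

\textbf{How to choose:} Let $G=\sum_tG_t$, and suppose that the earlier agents have chosen the prefix $u$. For each $c\in[k]$, let $z_c$ be a continuation that minimises $G(u,c,z_c)$. These $k$ words form a $j$-line. By \eqref{eq:all}, the average of $G$ over them is at least $W_j(\kappa)-\gamma$. So some letter $c$ gives $j$ at least this value against every continuation, and $j$ chooses it. By Lemma~\ref{lem:exact}, the protocol is proportional.

\textbf{Counting choices:} The number of leaves is $n+(n-1)N2^{n-2}k^n\le n^32^{19n}$. Replace each choose node with $m$ children by a binary tree of depth $\lceil\log m\rceil$ controlled by the same agent. This changes neither the guarantees nor the number of leaves. A run then passes at most
\[ (n-1)+\lceil\log N\rceil+(n-2)+18n\le20n+2\log n \]
choose nodes. The matching lower bound is Theorem~\ref{thm:exp}.
\end{proof}

\section{Conclusions and Future Work}

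\subsection{Conclusion}

In the BC model, exact proportionality needs only a constant number of binary choices per agent on average, provided that cuts are free and shares may be disconnected. In ``cuts before choices'' form, the number of pieces and the number of leaves play symmetric roles. Either can be reduced to $2^{\Theta(n)}$, their product is always at least $n^n$, and balancing them gives trees of the optimal size $n^{n/2+o(n)}$. The constants in Theorems~\ref{thm:cuts} and~\ref{thm:choices} are large, so these two protocols determine growth rates and are not meant for practical use.

\subsection{Future Work}

\paragraph{Trees of unrestricted form}
When cuts and choices may alternate, we have determined the order of the logarithm of the number of leaves, but not of the number of nodes. Our results place the least size of a proportional BC protocol between $2^{n-1}$ and $n^{n/2+o(n)}$. The protocol in Corollary~\ref{cor:blowup} shows that a superexponential lower bound would have to use more than positivity.

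\paragraph{The rest of the trade-off}
We have matched the bound $CL\ge n^n$ only where $C$ and $L$ are both $n^{n/2+o(n)}$. For each $0\le a\le1$, is there a proportional protocol in ``cuts before choices'' form with $C=n^{an+o(n)}$ and $L=n^{(1-a)n+o(n)}$?

\paragraph{Envy-freeness}
Do $O(n)$ binary choices suffice for envy-freeness? The proof of Theorem~\ref{thm:choices} controls an average over an agent's options and then lets the agent take the best one. An envy-free option must satisfy $n-1$ inequalities at once, so this last step would need to be replaced.

\end{document}
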